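# Can Biases Alone Program a Random Recurrent Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network with frozen random weights can be given a new task by changing only its biases. The known universality theorem for this form of learning needs exponentially many neurons and covers only finite time horizons. We show that one Gaussian ReLU network with $O(d^2\log(d/\varepsilon))$ neurons and a large enough constant gain can simulate every ReLU recurrent network with $d$ units and polynomially bounded weights. The weights of the target are perturbed by at most $\varepsilon$, and the simulation is otherwise exact. Contractive systems are therefore followed for all time, and digital ones without error. The price is a logarithmic slowdown, which becomes constant for weights of unit variance. We also show that for gain below one, no biases and no width can keep a vector of more than a constant dimension in memory. Counting bounds show that the order of the slowdown is optimal, and that the width is optimal at high accuracy and bounded slowdown.

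## 1 Introduction

Changing biases is among the cheapest ways to adapt a neural network. In machine learning it is a standard method of fine-tuning (Ben Zaken et al., 2022). In neuroscience, biases model tonic inputs, which can switch a circuit between tasks without synaptic change (Ogawa et al., 2023). The usual model of such a circuit is a recurrent network of $N$ neurons whose weights are independent with variance $g^2/N$, where $g$ is called the gain (Sompolinsky et al., 1988).

We ask how large this network must be before its biases can program it. The closest work is that of Williams et al. (2025). They prove that a wide enough random recurrent network with learned biases approximates finite-time trajectories of any smooth dynamical system. Their proof finds a near copy of a trained network inside the random one and silences the other neurons, which takes exponential width. They name the scaling of the width and the restriction to finite time as open problems. They also observe in experiments that bias learning fails for $g<1$.

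Polynomial bounds are known for related problems in feedforward networks, such as pruning (Malach et al., 2020; Pensia et al., 2020; da Cunha et al., 2023) and tuning normalization layers (Giannou et al., 2023). These proofs use an auxiliary layer whose neurons do not interact. A dense recurrent network has no such layer. Every auxiliary neuron feeds all the others, and its signal keeps circulating.

Our answer comes in two parts. In the first, we use the biases to make the network generate a clock. The clock amplifies a signal, switches a group of auxiliary neurons on for one step, and then resets the network exactly. Choosing a subset of the auxiliary neurons sets the effective weights. This gives nearly quadratic width, with guarantees over infinite horizons. In the second part, we prove lower bounds on the gain, the width and the slowdown.

Several tools come from earlier work. Large biases are used to linearize ReLUs by Giannou et al. (2023) and to silence them by Williams et al. (2025). Routing graded signals with gating pulses was studied for designed connectivity by Sornborger et al. (2015). The use of random subset sums (Lueker, 1998) to approximate weights is due to Pensia et al. (2020). Other techniques are credited where they are used.

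## 2 Recurrent Networks and Bias Learning

The *host* network has state $h_t\in\mathbb R^N$, input $x_t\in\mathbb R^d$ and output $y_t\in\mathbb R^d$:
$$h_{t+1}=[Wh_t+Vx_t+b]_+,\qquad y_t=Yh_t+b_{\rm out}.$$
Only $b$ and $b_{\rm out}$ may be chosen. We call $Wh_t+Vx_t+b$ the pre-activation at step $t+1$.

The *target* is a fully trainable network with state $z_j\in\mathbb R^d$. Writing $w_j=(z_j,x_j)$ for its state and input, it computes
$$z_{j+1}=[M_1w_j+\beta]_+,\qquad \text{with output } M_2w_j .$$
Let $M\in\mathbb R^{2d\times 2d}$ be the matrix with row blocks $M_1$ and $M_2$. Unequal dimensions are handled by padding with zeros.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The row $i$ of $W$ is $W_i$, and $W_{AB}$ is the block with rows $A$ and columns $B$. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. All proofs are in the appendix.

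### 2.1 Part I: What lets biases program a random network?

#### 2.1.1 Simulation and our assumption

**Assumption 1.** The entries of $W,V,Y$ are independent $\mathcal N(0,s^2)$ variables, where $s=g/\sqrt N$.

The gain may depend on $N$. Constant $g$ is the standard scaling, and $g=\sqrt N$ gives unit variance.

For an ordered set $Z$ of $d$ neurons, let $\iota:\mathbb R^d\to\mathbb R^N$ place a vector on $Z$ and zeros elsewhere. We say that the biases **run $(M,\beta)$ on $Z$ with period $p$ and radius $R$** if the following holds for every $w=(z,x)$ with $|w|\le R$. When the host starts at $h_0=\iota z$ and receives the $p$ inputs $x,0,\dots,0$, it satisfies
$$h_p=\iota[M_1w+\beta]_+,\qquad y_{p-1}=M_2w. \tag{1}$$
The final state has the same form as the initial one. So (1) can be iterated for as long as the trajectory stays within the radius.

The first ingredient is a periodic orbit that does not depend on the target.

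**Lemma 1 (clock).** There is an absolute constant $g_0$ with the following property. Let Assumption 1 hold with $g\ge g_0$, and let $k\ge1$ satisfy $kd\le cN$. With probability at least $1-Ce^{-cN}$, there are a bias $\bar b$ and disjoint sets $H,Z$, of sizes $\lfloor10^{-6}N\rfloor$ and $d$, such that the orbit $\bar h_0=0$, $\bar h_{t+1}=[W\bar h_t+\bar b]_+$ satisfies:

1. $\bar h_{k+2}=0$.
2. The neurons of $H$ have pre-activation zero at step $k+1$, and those of $Z$ have pre-activation zero at step $k+2$. At all other steps of the period their pre-activations are negative.
3. No other pre-activation is zero.
4. Let $J_k\in\mathbb R^{N\times2d}$ be the derivative of $h_k$ with respect to $(z,x)$ at zero, when $h_0=\iota z$ and the inputs are $x,0,\dots,0$. All $2d$ singular values of $J_k$ lie in $[g^{k/2},g^k]$.

Each neuron of $H$ can add a rank-one matrix to the effective weights. The second ingredient says that subsets of these matrices reach every target. Multidimensional subset-sum theorems were proved by Becchetti et al. (2022), Borst et al. (2023) and da Cunha et al. (2023). They need more summands than we can afford, so we prove the version we use.

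**Lemma 2 (subset sums).** For every $L\ge1$ there are $c,C>0$ with the following property. Let $u_i,v_i\in\mathbb R^r$, $i\le m$, be independent. Suppose each $u_i$ is standard Gaussian and each $v_i$ has a density at most $L$ times the standard Gaussian density. Let $0<\varepsilon\le1/2$ and $m\ge Cr^2\log(m/\varepsilon)$. With probability at least $1-Ce^{-m^{1/4}}$, every $T\in\mathbb R^{r\times r}$ with $\|T\|_F\le cm$ satisfies
$$\Big\|T-\sum_{i\in S}u_iv_i^\top\Big\|_F\le\varepsilon\quad\text{for some }S\subseteq[m].$$

Together they give the main result.

**Theorem 1.** Let Assumption 1 hold with $g\ge g_0$, where $g_0$ is an absolute constant. Let $\Gamma\ge1$ and $0<\varepsilon\le1/2$. **If**
$$N\ge Cd^2\log\frac{Ng\Gamma}{\varepsilon}\qquad\text{and}\qquad p=3+\Big\lceil\frac{2\log\Gamma}{\log g}\Big\rceil,$$
**then** with probability at least $1-Ce^{-cN^{1/4}}$ there is a set $Z$ with the following property. For every $M$ with $\|M\|_F\le\Gamma$ there is $M'$ with $\|M'-M\|_F\le\varepsilon$ such that, for every $\beta$ and $R$, some biases run $(M',\beta)$ on $Z$ with period $p$ and radius $R$.

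**Interpretation:** One draw of the weights serves all targets. The number of tuned biases equals the number of target weights up to a logarithmic factor, and the time horizon does not appear. For $\Gamma=\mathrm{poly}(d)$, the period is $O(\log d)$ at constant gain and $O(1)$ at unit variance.

#### 2.1.2 Which systems can be followed forever?

The host adds no error beyond the fixed perturbation of $M$. Long-time accuracy therefore depends only on the stability of the target. Both corollaries hold with the probability of Theorem 1, for $g\ge g_0$, and for all admissible targets and inputs at once.

**Corollary 1.** Let $\|M\|_F\le\Gamma$, and let the block of $M_1$ that acts on the state have norm at most $\lambda$. Let $1\le T\le\infty$ be such that $\Sigma_T=\sum_{0\le j<T}\lambda^j$ is finite, and let $0<\delta\le1$. **If**
$$N\ge Cd^2\log\frac{Ng\Gamma(1+R_0)\Sigma_T}{\delta},$$
**then** some biases reproduce the target's outputs within $\delta$, with the period of Theorem 1. This holds at every step $j<T$ of every trajectory with $\sup_{j<T}|w_j|\le R_0$.

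Thus the width is independent of the horizon for $\lambda<1$. It grows logarithmically with the horizon for $\lambda=1$, and linearly for $\lambda>1$.

**Corollary 2.** Consider a threshold circuit with feedback,
$$q_{j+1}=\mathbf 1\{P(q_j,x_j)+\theta\ge1\},\qquad q_j,x_j\in\{0,1\}^d,$$
where the entries of $P$ and $\theta$ are integers of absolute value at most $K$, with $K\ge1$. **If** $N\ge Cd^2\log(NgK)$, **then** there are biases and an initial state for which rounding the host's output in period $j$ gives $q_j$. This holds for every $j\ge0$ and every input sequence. The period is $O(1+\log(dK)/\log g)$.

### 2.2 Part II: Are the gain, the width and the slowdown necessary?

**1) Gain.** For $g<1/2$ and large $N$ we have $\|W\|<1$ with high probability, so the host is a contraction. For $1/2<g<1$ this argument fails, and the biases can choose among exponentially many activation patterns. We show that this freedom sustains only a bounded number of dimensions.

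**Theorem 2.** For every $0<g<1$ there are $d_0,c,C>0$, depending only on $g$, such that the following holds under Assumption 1 with probability at least $1-2e^{-N/2}$. Let $F_t$ be any composition of $t$ maps $h\mapsto\phi(Wh+b_j)$, where the $b_j$ are arbitrary and $\phi$ is a 1-Lipschitz activation applied coordinatewise. For all $d\ge d_0$ and all Lipschitz maps $\mathrm{Enc}:\mathbb R^d\to\mathbb R^N$ and $\mathrm{Dec}:\mathbb R^N\to\mathbb R^d$,
$$\sup_{|x|\le1}\big|\mathrm{Dec}(F_t(\mathrm{Enc}(x)))-x\big|\ \ge\ 1-C\,\mathrm{Lip}(\mathrm{Enc})\,\mathrm{Lip}(\mathrm{Dec})\,e^{-ct}.$$

Consider a target that reads a vector once and then keeps reporting it. For $d\le N$, the input and output maps of the host have bounded Lipschitz constants with high probability. So for $g<1$ and $d\ge d_0$ the host fails after a constant number of steps, whatever its width and biases.

This target is a ReLU network with $2d$ units and $\lambda=1$, since it can store $[x]_+$ and $[-x]_+$. For constant $g\ge g_0$ and $N\ge Cd^2\log(Ng)$, Corollary 1 keeps the vector for $e^{cN/d^2}$ steps.

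**2) Width and slowdown.** The remaining bounds hold for arbitrary weights.

**Theorem 3.** Fix any $W,V,Y$ for which the conclusion of Theorem 1 holds with some period $p$, even with $Z$ allowed to depend on $M$. Then
$$Np+d\log_2N\ge2d^2\log_2(\Gamma/\varepsilon)\qquad\text{and}\qquad\|W\|^p\ge\Gamma-\varepsilon .$$
If $p=1$, then $N\ge(\Gamma/\varepsilon)^{2d}$.

Under Assumption 1, $\|W\|\le3g$ with high probability, so the period in Theorem 1 has the optimal order. When the period is bounded and $\varepsilon\le1/(dg)$, the width is optimal up to a constant factor. For $\Gamma=1$, simulation in the sense of (1) needs exponential width at period one and nearly quadratic width at period three.

## 3 Conclusion and Discussion

We have bounded the cost of programming a random recurrent network through its biases. We showed that: a) nearly quadratic width suffices at a large constant gain (Theorem 1); b) the guarantees cover infinite horizons for contractive and digital systems (Corollaries 1 and 2); c) universality fails below gain one (Theorem 2); and d) for simulation in the sense of (1), polynomial width requires a slowdown (Theorem 3).

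The results have limits. Our $g_0$ is large, and we do not decide what happens for $1\le g<g_0$. We prove that suitable biases exist, but they may be large and we give no efficient way to find them. Finally, the theorem of Williams et al. (2025) uses uniform weights, allows leaky units, and needs neither a slowdown nor an output bias. Ours uses Gaussian weights, and its exact reset relies on the absence of a leak.

# Appendix: Supplementary Proofs

We use the following standard facts.

- **(F1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2}$. For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the bounds $\sigma_{\max}\le\sqrt a+\sqrt b+t$ and $\sigma_{\min}\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** Let $G$ be a standard Gaussian matrix. Let $q_1,q_2,\dots$ be orthonormal, each chosen from the earlier products $Gq_i$ and from randomness independent of $G$. Then each $Gq_j$ is standard Gaussian and independent of the past. This is the conditioning technique of Bolthausen (2014).
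- **(F3)** If an even probability density $e^{-U}$ on a convex set has $\nabla^2U\succeq\lambda I$, then $\mathbb E\,e^{\langle\Theta,y\rangle}\le e^{|y|^2/(2\lambda)}$ for all $y$. This follows by applying the variance inequality of Brascamp and Lieb (1976) to its exponential tilts.
- **(F4)** The uniform measure on a centered cube gives a symmetric convex set at least as much mass as any translate of that set (Anderson, 1955).
- **(F5)** For fixed $k$ and $g$, almost surely $\limsup_{N\to\infty}\|W^k\|\le(k+1)g^k$ (Bai and Yin, 1986).

## A1 An inhibition lemma

The reset needs a group of neurons that silences a smaller group without exciting itself too much.

**Lemma 3.** There are absolute constants $\delta\in(0,1)$ and $\tau\ge1$ with the following property. Let $n'\le\delta m$, let $G$ be a standard Gaussian $(n'+m)\times m$ matrix, and fix $f\in\mathbb R^{n'}$ with $|f|\le m/10$. With probability at least $1-Ce^{-cm}$, some $\nu\in(0,1)^m$ satisfies
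$$(G\nu)_i<-f_i\quad(i\le n'),\qquad (G\nu)_i<\tau\sqrt m\quad(i>n').$$

*Proof.* The inequalities are strict, so it suffices to find $\nu\in[0,1]^m$. Put $\psi(y)=\sum_j[-(G^\top y)_j]_+$. By the minimax theorem, it suffices to show that every nonzero $y=(y',y'')\ge0$, with $y'\in\mathbb R^{n'}$, satisfies
$$\psi(y)+\tau\sqrt m\,\|y''\|_1>\langle y',f\rangle. \tag{2}$$

By (F1) we may assume $\|G\|\le3\sqrt m$, so $\psi$ is $3m$-Lipschitz. For a fixed unit vector $y$, the variable $\psi(y)$ has mean $m/\sqrt{2\pi}$ and is $\sqrt m$-Lipschitz in $G$. Hence $\psi(y)\ge0.3m$ except with probability $e^{-m/250}$.

For small $\delta$, the unit vectors with at most $2\delta m$ nonzero entries have a $1/30$-net of size at most $e^{m/500}$. So with the required probability, $\psi(y)\ge m|y|/5$ for all vectors with at most $2\delta m$ nonzero entries.

We now split $y$ as in Candès et al. (2006). The first part keeps $y'$ and the $\lfloor\delta m\rfloor$ largest entries of $y''$. The remainder has norm at most $\|y''\|_1/\sqrt{\delta m}$. Therefore
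$$\psi(y)\ge m|y'|/5-3\sqrt{m/\delta}\,\|y''\|_1,$$
which gives (2) with $\tau=4/\sqrt\delta$. ∎

## A2 Proof of Lemma 1

Put $m=\lfloor10^{-6}N\rfloor$, $n=\lfloor\alpha N\rfloor$ and $\kappa=s\sqrt n$. The small absolute constant $\alpha$ is fixed in Step 3. We then take $g_0$ so large that
$$\kappa\ge200,\qquad \sqrt g\le\kappa/4,\qquad 3\kappa\le g .$$
The constant in $kd\le cN$ is chosen last.

Fix disjoint sets of neurons: a set $A$ of size $n$, and pools $P_1,\dots,P_4$ of size $\lfloor N/5\rfloor$. Vectors indexed by a subset are extended by zero. "With high probability" means except with probability $Ce^{-cN}$.

**Step 1: growth.** Give the neurons of $A$ bias one. Define
$$a_0=0,\qquad a_{t+1}=[W_{AA}a_t+\mathbf 1]_+\quad(0\le t\le k).$$
For a fixed history of supports, each pre-activation here is a polynomial in $W_{AA}$ with constant term one. So almost surely none is zero.

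Apply Gram–Schmidt to $a_1,\dots,a_k$, adding an arbitrary new unit vector whenever the span does not grow. By (F2), there is a standard Gaussian $n\times k$ matrix $G$ such that $W_{AA}a_t=sG\chi_t$ with $|\chi_t|=|a_t|$.

For a fixed unit vector $\chi$, Hoeffding's inequality shows that at least $0.4n$ entries of $G\chi$ exceed $1/5$, except with probability $e^{-cn}$. Take a union bound over a $1/200$-net and use $\|G\|\le2\sqrt n$. Moving to the net changes at most $n/100$ entries by more than $1/10$. So with high probability, for every unit $\chi$, at least $n/3$ entries of $G\chi$ exceed $1/10$.

We may also assume $\|W_{AA}\|\le3\kappa$. Since $|a_1|=\sqrt n$, we obtain for $1\le t\le k$
$$|\operatorname{supp}a_{t+1}|\ge n/3,\qquad 10|a_t|\le\frac{\kappa}{20}|a_t|\le|a_{t+1}|\le4\kappa|a_t|. \tag{3}$$

**Step 2: a new direction at step $k+1$.** Condition on $W_{AA}$ and put $\sigma=s|a_k|$. Call a neuron $i\notin A$ *late* if
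$$W_i(a_k-a_t)\ge2\sigma\quad\text{for all }0\le t<k.$$

A neuron is late with probability at least $10^{-3}$. To see this, write $W_ia_t/\sigma=\rho_t\zeta+\zeta_t$, where $\zeta=W_ia_k/\sigma$ is standard Gaussian and independent of the $\zeta_t$. By (3), $|\rho_t|\le1/10$ and $\mathbb E\sum_{t<k}|\zeta_t|\le1/9$. The event that $\zeta\ge3$ and $\sum_{t<k}|\zeta_t|\le1/2$ has probability at least $10^{-3}$, and it implies lateness.

Let $B$ consist of the first $400n$ late neurons of $P_1$. These exist with high probability for small $\alpha$. For $i\in B$ set $\bar b_i=\sigma-W_ia_k$, which is negative. These neurons have negative pre-activation at steps $1,\dots,k$ and activity $\sigma$ at step $k+1$. Put
$$a^*=a_{k+1}+\sigma\mathbf 1_B,\qquad\text{so that}\qquad |a^*|\le21\kappa|a_k| .$$

Given $W_{AA}$ and $B$, the remaining entries of $W_{A\cup B,A\cup B}$ have density at most $1000^{400n}$ times their original Gaussian density. Applying (F1) with $t=C\sqrt n$ gives, with high probability,
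$$\|W_{A\cup B,A\cup B}\|\le C\kappa, \tag{4}$$
where $C$ does not depend on $\alpha$.

**Step 3: the reset.** Call a neuron of $P_2\cup P_3$ *brief* if it is late and $W_ia^*\le-\kappa\sigma$. By (3), the event $W_ia_{k+1}>16\kappa\sigma$ has probability below $4\cdot10^{-5}$. The variable $\sigma W_i\mathbf 1_B$ is independent of $W_{iA}$ and has standard deviation $20\kappa\sigma$. It is below $-20\kappa\sigma$ with probability at least $0.15$. So a neuron is brief with probability at least $10^{-4}$.

Let $I$ consist of the first $m$ brief neurons of $P_2$. These exist with high probability. No entry in a column of $I$ has been examined, so $G=W_{A\cup B\cup I,\,I}/s$ is conditionally standard Gaussian. Put
$$\vartheta=\frac1\tau\sqrt{\frac nm}\le1,\qquad f_i=\frac{[W_ia^*+\bar b_i]_+}{\vartheta\sigma s}\quad(i\in A\cup B).$$
By (4),
$$|f|\le \frac{C\kappa^2|a_k|}{\vartheta\sigma s}=C\tau\sqrt{nm}.$$
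Fix $\alpha$ so small that $|f|\le m/10$ and $401n\le\delta m$. Let $\nu\in(0,1)^I$ be given by Lemma 3, and set $\bar b_i=\vartheta\sigma\nu_i-W_ia_k$ for $i\in I$.

By lateness, these biases are negative, and the neurons of $I$ have negative pre-activation at steps $1,\dots,k$. Provided all other neurons stay silent, the orbit is
$$\bar h_t=a_t\quad(t\le k),\qquad\bar h_{k+1}=a^*+\vartheta\sigma\nu .$$
At step $k+2$, the pre-activation of $i\in A\cup B\cup I$ is
$$W_ia^*+\bar b_i+\vartheta\sigma s\,(G\nu)_i .$$
On $A\cup B$ it is negative by the choice of $f$. On $I$ it is less than $-\kappa\sigma+\vartheta\sigma s\tau\sqrt m=0$. Hence $\bar h_{k+2}=0$.

**Step 4: the sets $H$ and $Z$.** The orbit so far depends only on $W_{KK}$, where $K=A\cup P_1\cup P_2$. Condition on this block.

Let $H$ consist of the first $m$ neurons $i\in P_3$ for which $W_i\bar h_t$, over $0\le t\le k+1$, has a strict maximum at $t=k$. A brief neuron with $W_i\nu\le0$ qualifies, so each neuron qualifies with probability at least $5\cdot10^{-5}$.

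Let $Z$ consist of the first $d$ neurons of $P_4$ with a strict maximum at $t=k+1$. It suffices that the three independent events
$$\sum_{t\le k+1}|W_ia_t|\le20\kappa\sigma,\qquad \sigma W_i\mathbf 1_B>20\kappa\sigma,\qquad W_i\nu\ge0$$
all occur. By (3) and Markov's inequality, the first has probability at least $0.8$. So each neuron qualifies with probability at least $1/20$. Both sets exist with high probability.

For $i\in H\cup Z$ set $\bar b_i=-\max_tW_i\bar h_t$. For every neuron whose bias is still unset, put $\bar b_i=-1-\max_tW_i\bar h_t$. All these neurons stay silent along the orbit. This proves statements 1 to 3.

**Step 5: amplification.** Only rows in $A$ matter for $J_k$. Let $D_t$ be the coordinate projection onto $\operatorname{supp}a_t$. Then
$$J_1=X:=[W_{AZ},V_A],\qquad J_{t+1}=D_{t+1}W_{AA}J_t .$$
The set $Z$ was chosen without examining the columns $P_4$. So $X$ and $W_{AA}$ are independent Gaussian matrices, if we define $Z\subseteq P_4$ arbitrarily when an earlier step fails. We analyze this pair without the conditioning of Steps 2 to 4. With high probability $\|J_k\|\le(3\kappa)^k\le g^k$.

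For the lower bound, first reveal $W_{AA}$ on $a_1,\dots,a_k$. This determines every $D_t$, and we may assume the support bound in (3). Let $\mathcal S_t$ be the span of these vectors and the columns of $J_1,\dots,J_{t-1}$. Let $\Pi_t$ be the projection onto $\mathcal S_t^\perp$. We show by induction that
$$\sigma_{\min}(\Pi_tJ_t)\ge(\kappa/4)^t,$$
with failure probability $e^{-cn}$ at each step. For $t=1$ this follows from (F1).

Suppose $X$ is known and $W_{AA}$ has been revealed on $\mathcal S_t$. This determines $J_t$ and $\mathcal S_{t+1}$. Write $\Pi_tJ_t=Q_tR_t$, where $Q_t$ has orthonormal columns and $R_t$ is square. By (F2), $W_{AA}Q_t=sG_t$ for a fresh standard Gaussian matrix $G_t$. Thus
$$J_{t+1}=D_{t+1}W_{AA}(\mathrm{Id}-\Pi_t)J_t+sD_{t+1}G_tR_t ,$$
and the first term is already known.

Consider the vectors supported on $\operatorname{supp}a_{t+1}$ that are orthogonal to $\mathcal S_{t+1}$ and to the columns of that first term. They form a subspace of dimension at least $n/3-k-2kd\ge n/4$. If $\Pi$ is the projection onto it, then $\Pi J_{t+1}=s\Pi G_tR_t$. By (F1), $\sigma_{\min}(\Pi G_t)\ge\sqrt n/4$ except with probability $e^{-cn}$. Since $|\Pi_{t+1}v|\ge|\Pi v|$ for all $v$, the induction is complete. Hence $\sigma_{\min}(J_k)\ge(\kappa/4)^k\ge g^{k/2}$. ∎

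## A3 Proof of Lemma 2

Constants in this proof may depend on $L$. Regard $\xi_i=u_iv_i^\top$ as a vector in $\mathbb R^D$, where $D=r^2$. The constant in $m\ge CD\log(m/\varepsilon)$ is chosen last. Put
$$\ell_j=\log(em/j),\qquad\omega=4\sqrt{2m}/\varepsilon,\qquad\rho=3\omega\sqrt m .$$

**Step 1: three likely events.** There is $\gamma=\gamma(L)\in(0,1)$ such that the following hold with the required probability.

- **(E1)** For every set $I$ of size $j\ge1$ and all signs, $|\sum_{i\in I}\pm\xi_i|^2\le C(jD+j^2\ell_j^2+\sqrt m)$.
- **(E2)** For every $\Theta$ with $|\Theta|\le\rho$, at least $0.9m$ indices satisfy $\operatorname{dist}(\langle\Theta,\xi_i\rangle,\pi\mathbb Z)\ge\gamma\min(|\Theta|,1)$.
- **(E3)** $|\sum_{i\le m}\xi_i|\le\gamma m/50$.

For (E1), fix $I$ and the signs, and let $\mathsf V$ have rows $v_i^\top$, $i\in I$. Given $\mathsf V$, (F1) bounds the norm of the sum by
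$$\sqrt r\,\|\mathsf V\|_F+t\|\mathsf V\| \tag{5}$$
except with probability $e^{-t^2/2}$. Also $\|\mathsf V\|_F\le\sqrt{jr}+t$ and $\|\mathsf V\|\le\sqrt j+\sqrt r+t$, except with probability $2L^je^{-t^2/2}$. For $t\ge\sqrt j$, the quantity (5) is then at most $2r\sqrt j+3t^2$. Take $t^2=2j\log(4eLm/j)+2m^{1/4}$ and sum over sets and signs. This proves (E1), and in particular $|\xi_i|\le\sqrt m$.

For (E3), use (5) with $I=[m]$ and $t=c\sqrt m$ for a small $c$. Here $\|\mathsf V\|\le C\sqrt m$ except with probability $e^{-m}$, and $\|\mathsf V\|_F\le\sqrt r\|\mathsf V\|$.

For (E2), fix a nonzero matrix $\Theta$ and $a\in(0,1)$. A standard Gaussian $v$ satisfies
$$\mathbb E\exp\big(-|\Theta v|^2/(a|\Theta|)^2\big)\le(1+2/a^2)^{-1/2}.$$
Hence $\Pr(|\Theta v_i|\le a|\Theta|)\le2La$. Given $v_i$, the variable $\langle\Theta,\xi_i\rangle$ is Gaussian with standard deviation $|\Theta v_i|$. It lies within $a'$ of $\pi\mathbb Z$ with probability at most $2a'/\min(|\Theta v_i|,1)$.

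Take $a=1/(80L)$ and $\gamma=a/160$. Then each index satisfies the inequality in (E2), with $2\gamma$ in place of $\gamma$, with probability at least $0.95$. By Hoeffding's inequality, at least $0.9m$ indices do so except with probability $e^{-m/200}$.

Take a union bound over a $\gamma/m^2$-net of the shell $1/m\le|\Theta|\le\rho$. The net has size $e^{CD\log(m/\varepsilon)}$, and $|\xi_i|\le\sqrt m$ extends the bound to the whole shell. For $|\Theta|<1/m$, the distance equals $|\langle\Theta,\xi_i\rangle|$, and (E2) follows by scaling.

Assume (E1) to (E3) from now on. By (E1), there is a constant $\eta\le1/20$ such that
$$\Big|\sum_{i\in I}\pm\xi_i\Big|^2\le\frac{\gamma^2jm}{50\,\ell_j}\qquad\text{whenever }1\le j=|I|\le\eta m. \tag{6}$$

**Step 2: balancing.** We claim that every $F\subseteq[m]$ with $|F|\ge m/4$ has signs with $|\sum_{i\in F}\pm\xi_i|\le\varepsilon/4$. We use the Fourier method, as in Hoberg and Rothvoss (2019). For uniform signs $\chi_i$ and $\Theta\sim\mathcal N(0,\omega^2\mathrm{Id})$,
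$$\mathbb E_\chi\exp\Big(-\frac{\omega^2}2\Big|\sum_{i\in F}\chi_i\xi_i\Big|^2\Big)=\mathbb E_\Theta\prod_{i\in F}\cos\langle\Theta,\xi_i\rangle. \tag{7}$$
It suffices to show that (7) is at least $e^{-m}$.

Let $\cos_*(t)=\cos(t)\,\mathbf 1\{|t|<\pi/2\}$, and note that $\cos_*(t)\ge1-t^2/2$ for all $t$. For $I\subseteq F$ define
$$\mathcal Z_I=\mathbb E_\Theta\prod_{i\in F\setminus I}\cos_*\langle\Theta,\xi_i\rangle .$$
We split the right side of (7) according to the set $I(\Theta)=\{i\in F:|\langle\Theta,\xi_i\rangle|\ge\pi/2\}$.

*The empty set.* It contributes $\mathcal Z_\emptyset$. The product is at least $1/2$ when $|\Theta|\le1/m$, so
$$\mathcal Z_\emptyset\ge\tfrac12(2\omega mr)^{-D}\ge e^{-CD\log(m/\varepsilon)} .$$

*Sets larger than $\eta m$.* By (E1) with $j=m$, we have $\sum_i|\langle\Theta,\xi_i\rangle|\le Cm|\Theta|$. So $|I(\Theta)|>\eta m$ forces $|\Theta|\ge c$. If also $|\Theta|\le\rho$, then (E2) bounds at least $0.15m$ factors by $1-c$ in absolute value. Moreover $\Pr(|\Theta|>\rho)\le e^{-m}$. The absolute contribution is at most $2e^{-cm}\le\mathcal Z_\emptyset/4$.

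*Sets $I$ of size $1\le j\le\eta m$.* Let $\mu_I$ be the probability measure obtained by normalizing the integrand of $\mathcal Z_I$. It is even and has convex support. Since $(-\log\cos)''\ge1$, its negative log-density has Hessian at least
$$\sum_{i\in F\setminus I}\xi_i\xi_i^\top\succeq\lambda\,\mathrm{Id},\qquad\lambda=\gamma^2m/10 .$$
Here we used (E2) for unit vectors and $|F\setminus I|\ge m/5$.

By (F3) and (6), $\mathbb E_{\mu_I}\langle\Theta,\xi_i\rangle^2\le1$. Thus $\mathcal Z_{I\setminus\{i\}}\ge\mathcal Z_I/2$ for $i\in I$, and by induction $\mathcal Z_I\le2^j\mathcal Z_\emptyset$.

If $I(\Theta)=I$, then $\langle\Theta,\sum_{i\in I}\pm\xi_i\rangle\ge\pi j/2$ for some signs. By (F3) and (6), this event has $\mu_I$-probability at most $2^je^{-5j\ell_j}$. There are at most $e^{j\ell_j}$ sets of size $j$. So the total absolute contribution is at most
$$\mathcal Z_\emptyset\sum_{j\ge1}(4e^{-4})^j\le\mathcal Z_\emptyset/4 .$$

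Altogether (7) is at least $\mathcal Z_\emptyset/2\ge e^{-m}$, which proves the claim.

**Step 3: rounding.** Write $\Xi x=\sum_ix_i\xi_i$. By (E2), $\sum_i|\langle\Theta,\xi_i\rangle|\ge0.9\gamma m$ for every unit $\Theta$. So $\Xi([-1/40,1/40]^m)$ contains the ball of radius $\gamma m/50$. By (E3), every $T$ with $|T|\le\gamma m/100$ therefore equals $\Xi x^*$ for some $x^*\in[19/40,21/40]^m$.

Let $x$ be uniform on $[0,1]^m$. This cube contains $x^*+[-19/40,19/40]^m$. The image of the centered cube under $\Xi$ lies in a ball of radius $m^{3/2}$. That ball is covered by $(12m^{3/2}/\varepsilon)^D$ balls of radius $\varepsilon/4$. By (F4),
$$\Pr(|\Xi x-T|\le\varepsilon/4)\ge0.95^m\big(\varepsilon/(12m^{3/2})\big)^D\ge e^{-m/16}. \tag{8}$$

We round $x$ one binary digit at a time, following Lovász et al. (1986). For each $F$, fix a sign vector $\chi(F)$ supported on $F$, taken from Step 2 when $|F|\ge m/4$. Let $x^{(J)}$ be $x$ truncated to $J=\lceil\log_2(4m^{3/2}/\varepsilon)\rceil$ digits. For $j=J,\dots,1$ set
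$$F_j=\{i:2^jx_i^{(j)}\text{ is odd}\},\qquad x^{(j-1)}=x^{(j)}+2^{-j}\chi(F_j).$$
Then $x^{(0)}\in\{0,1\}^m$.

By induction, the parity vector of $2^jx^{(j)}$ is the vector of $j$th digits of $x$ plus a function of the later digits. So each $F_j$ is a uniformly random subset of $[m]$. The probability that some $|F_j|<m/4$ is at most $Je^{-m/8}$, which is less than $e^{-m/16}$.

Hence some $x$ lies in the event (8) and has $|F_j|\ge m/4$ for all $j$. For this $x$, truncation and rounding each cost at most $\varepsilon/4$. Thus $|\Xi x^{(0)}-T|\le\varepsilon$. ∎

## A4 Proof of Theorem 1

Put $k=p-2$, $r=2d$ and $m=\lfloor10^{-6}N\rfloor$. Then
$$g^{k/2}\ge\Gamma,\qquad g^k\le g^2\Gamma^2,\qquad kd\le cN .$$
Take the clock constructed in Section A2. Write $J_k=QR_*$, where $Q$ has orthonormal columns supported on $A$ and $R_*$ is square. For each neuron $i$ define vectors in $\mathbb R^r$ by
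$$v_i=Q^\top W_i^\top/s,\qquad u_i=(W_{Z,i},\,Y_{\cdot,i})/s .$$
Let $\Omega=\operatorname{supp}\bar h_{k+1}\subseteq K$ and $E=\sum_{i\in\Omega}u_iv_i^\top$.

**Step 1: every subset of $H$ gives a program.** Fix $S\subseteq H$, $\beta$ and $R$. We construct biases that run $(M_S,\beta)$, where
$$M_S=s^2\Big(E+\sum_{i\in S}u_iv_i^\top\Big)R_* . \tag{9}$$
Let $\ell$ be supported on $S$, with $\ell_i=R|W_iJ_k|$. For a large number $\Lambda$, set
$$b=\Lambda(\bar b-\mathbf 1_{H\setminus S})+\ell+\iota(\beta-\iota^\top W\ell),\qquad b_{\rm out}=-Y(\Lambda\bar h_{k+1}+\ell).$$

The bias $\bar b-\mathbf 1_{H\setminus S}$ produces the same orbit $\bar h_t$. Since ReLU is positively homogeneous and 1-Lipschitz, the differences $h_t-\Lambda\bar h_t$ are bounded uniformly over $\Lambda>0$, $|w|\le R$ and $t\le p$. So for large $\Lambda$, every pre-activation that is nonzero on the orbit keeps its sign. By Lemma 1, the only other pre-activations are those of $S$ at step $k+1$ and of $Z$ at step $k+2$.

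It follows that $h_k=\Lambda\bar h_k+J_kw$. At step $k+1$, a neuron $i\in S$ has pre-activation $W_iJ_kw+\ell_i\ge0$. Hence
$$h_{k+1}=\Lambda\bar h_{k+1}+\ell+D_{\Omega\cup S}WJ_kw,$$
where $D_{\Omega\cup S}$ is the coordinate projection. At step $k+2$, all neurons outside $Z$ are silent. Substituting the last display, the pre-activation on $Z$ is $(M_S)_1w+\beta$, and the output is $y_{k+1}=(M_S)_2w$. This is (1).

**Step 2: the programs are dense.** Condition on $W_{KK}$, on the index sets $H$ and $Z$, and on $X=[W_{AZ},V_A]$. These determine the orbit, $Q$ and $R_*$. We may assume $\|W_{KK}\|\le3g$.

Under this conditioning, the rows $W_{iK}$ for $i\in H\cup Z$ are independent. Each is Gaussian conditioned on an event of probability at least $5\cdot10^{-5}$ for $i\in H$, and at least $1/20$ for $i\in Z$. The matrices $W_{ZH}$ and $Y$ are still independent Gaussian matrices. So $(u_i,v_i)_{i\in H}$ satisfies the hypotheses of Lemma 2 with $L=2\cdot10^4$.

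Apply that lemma with accuracy $\varepsilon'=\varepsilon/(g^4\Gamma^2)$. With the required probability, every $T$ with $\|T\|_F\le c_1N$ is within $\varepsilon'$ of a subset sum, where $c_1$ is an absolute constant.

Next write $E=\mathsf U\mathsf V$, where $\mathsf U$ has columns $u_i$ and $\mathsf V$ has rows $v_i^\top$, for $i\in\Omega$. The matrix $\mathsf V$ is fixed by the conditioning, and $\|\mathsf V\|\le3\sqrt N$. The density of $\mathsf U$ is at most $20^d$ times the standard Gaussian density. By (5) with $t=c_1\sqrt N/12$,
$$\|E\|_F\le3r\sqrt N+c_1N/4\le c_1N/2,$$
except with probability $20^de^{-cN}$.

Now let $\|M\|_F\le\Gamma$, and put $T=s^{-2}MR_*^{-1}-E$. By Lemma 1,
$$\|s^{-2}MR_*^{-1}\|_F\le \frac{N}{g^2}\,\Gamma g^{-k/2}\le\frac N{g^2}.$$
This is at most $c_1N/2$ after enlarging $g_0$. Choose $S$ whose sum is within $\varepsilon'$ of $T$. By (9),
$$\|M_S-M\|_F\le s^2g^k\varepsilon'\le\varepsilon .$$
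None of the events above depends on $M$. Taking $M'=M_S$ proves the theorem. ∎

## A5 Proofs of the corollaries

*Proof of Corollary 1.* Apply Theorem 1 with $R=R_0+1$ and $\varepsilon=\delta/(2\Gamma R\Sigma_T)$, and start the host at $\iota z_0$. Let $e_j$ be the distance between the states of the systems $M$ and $M'$ at step $j$.

While $e_j\le1$, identity (1) applies and $e_{j+1}\le\lambda e_j+\varepsilon R$. By induction, $e_j\le\varepsilon R\Sigma_T=\delta/(2\Gamma)$ for all $j<T$. The output error is at most $\Gamma e_j+\varepsilon R\le\delta$. ∎

*Proof of Corollary 2.* Use a target with state $(z^+,z^-)\in\mathbb R^{2d}$, initial state $(q_0,0)$ and output $\hat q=z^+-z^-$. Its update is
$$z^+\leftarrow[a]_+,\qquad z^-\leftarrow[a-\mathbf 1]_+,\qquad\text{where } a=3(P(\hat q,x)+\theta)-\mathbf 1 .$$
Apply Theorem 1 with $\Gamma=CdK$, $R=20d^{3/2}K$ and $\varepsilon=1/(8dKR)$. We claim that the perturbed system satisfies $|w|\le R$ and $\|\hat q-q\|_\infty\le2\varepsilon R$ at every step. This holds initially.

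Suppose it holds at some step, and fix a gate. With $q$ in place of $\hat q$, the corresponding entry of $a$ is at least $2$ if the gate fires and at most $-1$ otherwise. The error in $\hat q$ shifts both pre-activations of the gate by the same amount, at most $6dK\varepsilon R$. The perturbation of the weights shifts each by at most $\varepsilon R$. The total shift is less than one, so both units are on or both are off, as the gate requires.

The common shift cancels in their difference, so the new error is at most $2\varepsilon R$. Each activity is at most $12dK$, which gives $|w|\le R$. This proves the claim. Every output coordinate is within $3\varepsilon R<1/2$ of the correct bit. ∎

## A6 Proof of Theorem 2

Constants in this proof depend on $g$. Choose $k$ with $(k+2)g^k\le1/8$. For diagonal matrices $D_1,\dots,D_k$ with entries in $[-1,1]$, put
$$\Phi_D(W)=D_kW\cdots D_1W .$$
Let $\widetilde W$ be the Frobenius projection of $W$ onto the convex set $\{\|\cdot\|\le3\}$. By (F1), $\widetilde W=W$ except with probability $e^{-N/2}$. The map $W\mapsto\Phi_D(\widetilde W)$ is $k3^{k-1}$-Lipschitz in Frobenius norm.

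In Steps 1 and 2 we assume $N\ge d_0$, with $d_0$ large. If $N<d$, every determinant in Step 3 is zero and those steps are not needed.

**Step 1: fixed slopes.** By (F5) and concentration, $\|W^k\|\le(k+2)g^k$ except with probability $2e^{-cN}$. Let $q=\lceil\log N\rceil$. The moment $\mathbb E\|W\|^{4kq}$ is at most polynomial in $N$. So the Cauchy–Schwarz inequality gives $\mathbb E\|W^k\|^{2q}\le2\cdot8^{-2q}$.

All mixed moments of the entries of $W$ are nonnegative. Hence $\mathbb E\operatorname{tr}(\Phi_D\Phi_D^\top)^q$ is a polynomial in the entries of the $D_j$ with nonnegative coefficients. It is largest when every $D_j$ is the identity, so it is at most $2N8^{-2q}$. By Markov's inequality,
$$\Pr\big(\|\Phi_D(\widetilde W)\|>1/4\big)\le2N4^{-q}+e^{-N/2}<1/2 .$$

**Step 2: all slopes at once.** Let $\|\Phi\|_{(d)}=(\sum_{j\le d}\sigma_j(\Phi)^2)^{1/2}$, with singular values in decreasing order. This is a norm, and it is at most the Frobenius norm. By Step 1, the median of $\|\Phi_D(\widetilde W)\|_{(d_0)}$ is at most $\sqrt{d_0}/4$. By (F1),
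$$\Pr\Big(\|\Phi_D(\widetilde W)\|_{(d_0)}>\tfrac12\sqrt{d_0}\Big)\le\exp\Big(-\frac{d_0N}{32k^29^{k-1}}\Big)\le e^{-(k+1)N}$$
for large $d_0$.

Take a union bound over the $2^{kN}$ choices of $D$ with entries $\pm1$. The norm is convex in each $D_j$, so the bound extends to all entries in $[-1,1]$. Also $\|\Phi\|_{(d)}/\sqrt d$ is nonincreasing in $d$. We now use the inequality of arithmetic and geometric means. With probability at least $1-2e^{-N/2}$, we have $\|W\|\le3$ and
$$\sigma_1(\Phi_D)\cdots\sigma_d(\Phi_D)\le2^{-d}\qquad\text{for all }D\text{ and all }d\ge d_0. \tag{10}$$

**Step 3: volumes.** We use contraction of $d$-dimensional volume, as in Douady and Oesterlé (1980). By mollification, we may assume that $\phi$, Enc and Dec are smooth. This does not increase their Lipschitz constants and changes the error arbitrarily little.

Put $f=\mathrm{Dec}\circ F_t\circ\mathrm{Enc}$. Products of the $d$ largest singular values are submultiplicative, so (10) gives $|\det\nabla f|\le\varrho^d$, where
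$$\varrho=\mathrm{Lip}(\mathrm{Enc})\,\mathrm{Lip}(\mathrm{Dec})\,3^k\,2^{-\lfloor t/k\rfloor}.$$

Suppose $|f(x)-x|\le\Delta<1$ on the unit ball. For $|y|\le1-\Delta$, the map $x\mapsto x-f(x)+y$ sends the unit ball to itself. By Brouwer's theorem it has a fixed point. So the image of the unit ball under $f$ contains the ball of radius $1-\Delta$. Comparing volumes gives $1-\Delta\le\varrho$. ∎

## A7 Proof of Theorem 3

Take $R=1$ and $\beta=(\Gamma+\varepsilon+1)\mathbf 1$. By (1), $h_p=\iota(M_1'w+\beta)$ on the unit ball. The host is piecewise affine, so some activation pattern holds on an open subset of this ball. Therefore
$$\iota M_1'=D_pW\cdots D_2W\,D_1[W\iota,V] \tag{11}$$
for some diagonal matrices $D_t$ with entries in $\{0,1\}$.

There are at most $N^d$ choices of $Z$ and $2^{Np}$ choices of the $D_t$. The resulting matrices $M_1'$ must form an $\varepsilon$-cover of a ball of radius $\Gamma$ in dimension $2d^2$. Comparing volumes gives
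$$N^d\,2^{Np}\ge(\Gamma/\varepsilon)^{2d^2},$$
which is the first inequality.

For the second, choose $M$ whose only nonzero entry equals $\Gamma$ and lies in the state block of $M_1$. The state block of $M_1'$ then has norm at least $\Gamma-\varepsilon$. By (11), its norm is at most $\|W\|^p$.

Finally, let $p=1$. All neurons of $Z$ are active, so $M_1'=[W_{ZZ},V_Z]$ is determined by $Z$. Hence $N^d\ge(\Gamma/\varepsilon)^{2d^2}$. ∎
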